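\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ppn}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tmix}{t_{\textup{mix}}}
\newcommand{\tent}{t_{\textup{ent}}}
\newcommand{\dtv}[1]{\|#1\|_{\textup{TV}}}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\MaxCut}{MaxCut}

\title[Slow mixing on regular hypergraphs of large girth]{Slow mixing of independent sets on regular hypergraphs of large girth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hermon, Sly and Zhang showed that the Glauber dynamics for independent sets mixes in $O(n\log n)$ steps on $d$-regular $k$-uniform hypergraphs of large girth when $d\le c2^k/k$. We prove two limits to this result, both for $k$ larger than an absolute constant. When $d\ge\frac32 2^k$, mixing can be exponentially slow on regular hypergraphs of arbitrarily large fixed girth, and approximate counting on them is intractable unless $\mathrm{NP}=\mathrm{RP}$. A weaker property survives longer: reaching relative entropy $\epsilon n$ in $O(n)$ steps on every regular hypergraph whose girth is large in terms of $k,d,\epsilon$. We show that it has a sharp threshold at $d=(1+o(1))2^{k-1}\ln k$.
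\end{abstract}
\maketitle

\section{Introduction}

We ask how large the degree of a regular, locally tree-like hypergraph can be before the Glauber dynamics on its independent sets slows down. We find two different obstructions. The second is sharp and lies a factor of order $k\ln k$ above the uniqueness threshold of the tree.

For graphs a single threshold governs the problem. While the regular tree has a unique Gibbs measure, independent sets can be counted approximately in polynomial time \cite{Weitz}. Beyond that point random regular bipartite graphs reproduce the two extremal measures of the tree, which leads to slow mixing \cite{DFJ,MWW} and to hardness \cite{Sly,SS}.

An independent set of a hypergraph is a set of vertices containing no hyperedge. On the $d$-regular $k$-uniform hypertree, uniqueness fails at a degree of order $2^k/k$ \cite{BGGGS,HPS}. Hermon, Sly and Zhang \cite{HSZ} proved $O(n\log n)$ mixing at maximum degree $c2^{k/2}$ for all $k$-uniform hypergraphs, at $c2^k/k^2$ for linear ones, and at $c2^k/k$ for random regular ones. As they point out, the last proof only needs balls of a fixed radius to contain few cycles. It therefore applies, once $g$ is large, to the class
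\[
\cR(k,d,g)\equiv\{\text{finite $d$-regular $k$-uniform hypergraphs of girth at least $g$}\}.
\]

The known lower bounds do not reach this class. The hardness result of Bez\'akov\'a et al.\ \cite{BGGGS} at degree $5\cdot2^{k/2}$ uses hyperedges with large overlaps. That of Qiu and Wang \cite{QW}, for linear hypergraphs of maximum degree at least $5\cdot 2^{k-1}+1$, puts $k-2$ vertices of degree one in every hyperedge. Their low degree matters. At degrees of order $2^k$, a vertex of the regular hypertree is occupied with probability $\frac12-\Theta(\frac{\ln k}k)$ under the homogeneous measure, and with $k-2$ such vertices a hyperedge is weaker by a factor $k^{1-o(1)}$. Our first result is that regularity and girth nevertheless do not help. We write $Z$ for the number of independent sets and $n$ for the number of vertices.

\begin{thm}\label{t:fixed}
There is an absolute constant $k_0$ such that for all $k\ge k_0$, $d\ge\frac32 2^k$ and $g\ge3$ the following hold with some $c=c(k,d,g)>0$.
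\begin{enumerate}[1.]
\item There are arbitrarily large hypergraphs in $\cR(k,d,g)$ with $\tmix\ge e^{cn}$.
\item Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm approximates $Z$ within a factor $e^{cn}$ on $\cR(k,d,g)$.
\end{enumerate}
\end{thm}

Thus no argument that uses only regularity and girth can improve the bound $c2^k/k$ by more than a factor $O(k)$. In these examples the slow part of the hypergraph is a fraction of the vertices which shrinks as $g$ grows. One may then ask for the degree at which a fraction independent of $g$ can be held out of equilibrium. To make this precise, let $P$ be the transition matrix, $\pi$ the uniform measure on independent sets and $D$ the relative entropy, and put
\[
\tent(\epsilon)\equiv\min\Big\{t:\max_\sigma\KL{P^t(\sigma,\cdot)}{\pi}\le\epsilon n\Big\}.
\]

\begin{thm}\label{t:sharp}
There is an absolute constant $k_0$ such that the following hold for all $k\ge k_0$.
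\begin{enumerate}[1.]
\item Let $d\ge2^{k-1}(\ln k+2\ln\ln k+6)$. There is $c=c(k,d)>0$ such that, for every $g$, the class $\cR(k,d,g)$ contains arbitrarily large hypergraphs with $\tmix\ge e^{cn}$ and $\tent(k^{-2})\ge e^{cn}$.
\item Let $2\le d\le2^{k-1}(\ln k-1)$. There is a number $\varphi=\varphi(k,d)$ with the following property. For every $\epsilon>0$ there are $g$ and $C$, depending on $k,d,\epsilon$, such that every hypergraph in $\cR(k,d,g)$ satisfies
\[
\tent(\epsilon)\le Cn\qquad\text{and}\qquad|\ln Z-\varphi n|\le\epsilon n.
\]
\end{enumerate}
\end{thm}

Part 2 gives no bound on the mixing time in total variation, and by Theorem~\ref{t:fixed} it cannot be upgraded to polynomial mixing. For $\frac322^k\le d\le2^{k-1}(\ln k-1)$ the two theorems apply together. In this range approximate counting is hard at every fixed girth, although the free energy is determined by the tree as the girth tends to infinity. The main step in part 2 is a statement about the tree itself.

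\begin{thm}\label{t:unique}
For $k\ge k_0$ and $2\le d\le2^{k-1}(\ln k-1)$, the $d$-regular $k$-uniform linear hypertree has exactly one Gibbs measure that is invariant under all automorphisms.
\end{thm}

Song, Yin and Zhao \cite{SYZ} observed, for hypergraph matchings, that the extremal measures on a hypertree need not arise as local limits of finite hypergraphs. Theorem~\ref{t:unique} is in the same spirit, but it excludes all invariant measures other than the homogeneous one. Jenssen, Perkins, Potukuchi and Simkin \cite{JPPS1,JPPS2} obtain Bethe and variational formulas for the partition function of tree-like hypergraphs in a different regime, where the degree tends to infinity and the activity to zero.

\subsection{Proof outline}

Theorem~\ref{t:fixed} rests on a way of completing a hypergraph to a regular one which preserves the girth and has almost no effect on the original vertices (Section~\ref{s:completion}). We hang deep trees from the deficient vertices and close off their leaves with finite regular gadgets. A gadget of large girth may imitate the tree extremely well, but not perfectly. The marginal it imposes is an algebraic number of degree at most two, and the fixed point of the tree recursion is not. The fixed point is repelling, so the trees amplify the difference until their effect at the root is negligible. Repelling fixed points were used to implement activities in \cite{BGGS}. In Section~\ref{s:fixed} we apply the completion to the degree-one construction of \cite{BDK,QW}, combined with bipartite gadgets in the manner of \cite{DFJ,Sly}.

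In Section~\ref{s:trap} we plant a set of about $n/k$ vertices which meets every hyperedge. If this set is nearly empty, the other vertices are nearly fair coins. A vertex of the set is then free to become occupied with probability about $\exp(-d/2^{k-1})$. The state sustains itself once this probability is somewhat below $1/k$, which explains the threshold $2^{k-1}\ln k$.

Section~\ref{s:unique} proves Theorem~\ref{t:unique} by summing one quantity in two ways, around a vertex and around a hyperedge. The sign of the second sum is a nonlinear form of the bound on the least adjacency eigenvalue, a parameter that was used to pass the uniqueness threshold on random graphs in \cite{CCCYZ}. In Section~\ref{s:dynamics} we return to finite hypergraphs. There we use Holley's free energy argument \cite{Holley,Shriver}, a chain rule for entropy in random order as in \cite{AP}, and an estimate of the kind called boundary irrelevance in \cite{ACGP}.

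\section{Preliminaries}

\subsection{Definition of model}

Let $H=(V,F)$ be a $k$-uniform hypergraph. A cycle of length $\ell$ in $H$ is a cycle of length $2\ell$ in its bipartite incidence graph, and the girth is the length of a shortest cycle. Distances count hyperedges, and $B_R(v)$ is the set of vertices within distance $R$ of $v$. We identify independent sets with configurations $\sigma\in\{0,1\}^V$ and write $\Omega=\Omega(H)$ for the set of them.

For $B\subseteq V$, the kernel $P_B$ replaces $\sigma$ by a uniform element of $\Omega$ that agrees with $\sigma$ outside $B$. The Glauber dynamics is $P=\frac1n\sum_vP_v$, and $\tmix$ is the least $t$ with $\max_\sigma\dtv{P^t(\sigma,\cdot)-\pi}\le\frac14$. We write $\Ent$ for Shannon entropy and $h(p)=-p\ln p-(1-p)\ln(1-p)$. Throughout, $k$ exceeds a sufficiently large absolute constant and
\[
\alpha\equiv d/2^{k-1}.
\]

For $S\subseteq\Omega$, let $\partial S$ be the set of states in $S$ from which the chain can leave $S$ in one step.

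\begin{lem}\label{l:bottleneck}
If $0<\pi(S)\le\frac12$ and $t\le|S|/(5|\partial S|)$, then $\tmix>t$ and
\[
\max_\sigma\KL{P^t(\sigma,\cdot)}{\pi}\ge\tfrac45\ln(1/\pi(S))-\ln2.
\]
\end{lem}

\begin{proof}
Start the chain from $\pi(\cdot\mid S)$. Its law is at all times bounded by $\pi/\pi(S)$, so it leaves $S$ by time $t$ with probability at most $t|\partial S|/|S|$. Hence $P^t(\sigma,S)\ge\frac45$ for some $\sigma$. Both claims follow by comparing this with $\pi(S)$.
\end{proof}

\subsection{The tree recursion}

Let a vertex lie in $d-1$ hyperedges. Suppose that their other vertices are the roots of disjoint hypergraphs, in each of which the root is occupied with probability $x$. Then the vertex is occupied with probability
\[
f(x)\equiv\frac{(1-x^{k-1})^{d-1}}{1+(1-x^{k-1})^{d-1}}.
\]
The map $f$ is decreasing and has a unique fixed point $x_\star\in(0,\frac12)$.

We will use the following standard fact twice. Recall that the Schwarzian derivative of $\phi$ is $\mathsf S\phi=\phi'''/\phi'-\frac32(\phi''/\phi')^2$. It vanishes for M\"obius maps, is negative for exponentials and for powers $x^r$ with $r>1$, and satisfies $\mathsf S(\phi_1\circ\phi_2)=(\mathsf S\phi_1\circ\phi_2)(\phi_2')^2+\mathsf S\phi_2$.

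\begin{lem}\label{l:three}
If $\phi=f$, or $\phi(x)=1/(1+e^{\beta x})$ with $\beta>0$, then $\phi\circ\phi$ has at most three fixed points in $(0,1)$.
\end{lem}

\begin{proof}
The map $\phi\circ\phi$ has positive derivative and negative Schwarzian derivative. Thus $u=((\phi\circ\phi)')^{-1/2}$ satisfies $u''=-\frac12u\,\mathsf S(\phi\circ\phi)>0$ and takes the value $1$ at most twice. Now apply Rolle's theorem.
\end{proof}

\section{Regular completion}\label{s:completion}

The \emph{deficiency} of a hypergraph of maximum degree at most $d$ is $\sum_v(d-\deg v)$.

\begin{ppn}\label{p:completion}
Let $\alpha\ge3$, $g\ge3$ and $\epsilon>0$. There are constants $C$, $\kappa$ and $\omega\in[1-\frac1{k^2d},1]$, depending only on $k,d,g,\epsilon$, with the following property. Let $H'$ be a $k$-uniform hypergraph of maximum degree at most $d$ and girth at least $g$ whose deficiency $M$ is divisible by $k$. Then $H'$ can be extended in polynomial time to some $H\in\cR(k,d,g)$ such that:
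\begin{enumerate}[1.]
\item At most $CM$ vertices are added, and every added hyperedge contains at most one vertex of $H'$.
\item The number of extensions of any $\sigma\in\Omega(H')$ to an element of $\Omega(H)$ is within a factor $e^{\epsilon M}$ of
\[
e^{\kappa M}\prod_{v:\sigma_v=1}\omega^{d-\deg_{H'}v}.
\]
\end{enumerate}
\end{ppn}

The proof needs two facts about $f$, which we prove in Section~\ref{s:remaining}.

\begin{lem}\label{l:algebraic}
The number $x_\star$ has degree at least three over $\mathbb Q$.
\end{lem}

\begin{lem}\label{l:amplify}
If $\alpha\ge3$ and $x_0\in(0,1)\setminus\{x_\star\}$, then some iterate $x_r=f^{\circ r}(x_0)$ satisfies $dx_r^{k-1}\le k^{-2}$.
\end{lem}

\subsection{The construction}

\begin{proof}[Proof of Proposition~\ref{p:completion}]
Fix $H_0\in\cR(k,d,g)$. It exists because there are biregular bipartite graphs of any given degrees and arbitrarily large girth \cite{FLSUW}.

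\emph{Chains.} Choose a hyperedge of $H_0$ and a vertex $v$ in it. In that hyperedge alone, replace $v$ by a new vertex $u$, and call the result a link. In a link $u$ has degree $1$, $v$ has degree $d-1$, and the other degrees are $d$. Let $Q(i,j)$ count its independent sets with $\sigma_u=i$ and $\sigma_v=j$. Then $Q$ is a $2\times2$ matrix of positive integers. A chain consists of $\ell$ links, with the vertex $v$ of each identified with the vertex $u$ of the next. It has $Q^\ell(i,j)$ independent sets with end values $i,j$. By the Perron--Frobenius theorem, as $\ell\to\infty$,
\[
Q^\ell(i,j)=(1+o(1))\,\lambda_Q^\ell\,c_i\,x_0^j(1-x_0)^{1-j},
\]
where $c_0,c_1>0$ and $(1-x_0,x_0)$ is the positive left eigenvector for the top eigenvalue $\lambda_Q$. Since $x_0\in\mathbb Q(\lambda_Q)$, Lemma~\ref{l:algebraic} gives $x_0\ne x_\star$. Take $r$ from Lemma~\ref{l:amplify} and set $\omega\equiv1-x_r^{k-1}$.

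\emph{Plugs.} Delete a hyperedge from a copy of $H_0$, and identify each of its $k$ vertices with the degree-one end of a separate chain. We call the result a plug, and the far ends of the chains its terminals. Terminals have degree $d-1$ and all other vertices have degree $d$. The number of independent sets of the plug with terminal values $\tau\in\{0,1\}^k$ is
\begin{equation}\label{e:plug}
(1+o(1))\,K_\ell\prod_{i=1}^kx_0^{\tau_i}(1-x_0)^{1-\tau_i},
\end{equation}
where $K_\ell$ does not depend on $\tau$.

\emph{Branches.} A branch at a vertex $v$ is a hyperedge made of $v$ and $k-1$ new vertices. Each of these is the root of a new hypertree of depth $r$ in which every non-leaf has $d-1$ child hyperedges. Attach $d-\deg v$ branches to every vertex $v$ of $H'$. There are $M$ branches, each with the same number $L$ of leaves. Split the $ML$ leaves into groups of $k$, and identify each group with the terminals of a new plug. The resulting hypergraph $H$ is $d$-regular and satisfies part 1.

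Plugs have girth at least $g$, and so does $H'$ with its branches. Any other cycle of $H$ contains a path inside a plug between two terminals, and so has length at least $2\ell$. Hence $H\in\cR(k,d,g)$ if $\ell\ge g$.

Since $L$ does not depend on $\ell$, we may fix $\ell\ge g$ so large that the factor $1+o(1)$ in \eqref{e:plug} lies between $e^{-\epsilon/L}$ and $e^{\epsilon/L}$. Dropping these factors changes the number of extensions by a factor at most $e^{\epsilon M}$. It also makes the leaves independent, with weights $1-x_0$ and $x_0$. By the tree recursion, a branch at $v$ then contributes a constant multiple of $1-\sigma_vx_r^{k-1}=\omega^{\sigma_v}$. This proves part 2.
\end{proof}

\subsection{Remaining lemmas}\label{s:remaining}

\begin{proof}[Proof of Lemma~\ref{l:algebraic}]
The number $x_\star$ is a root of $W(x)=(1-x)(1-x^{k-1})^{d-1}-x$. This polynomial has leading coefficient $\pm1$, and $W(0)=1$, $W(1)=-1$. By Gauss's lemma, the minimal polynomial of $x_\star$ is monic with integer coefficients and takes values in $\{\pm1\}$ at $0$ and at $1$. It is not linear, as $x_\star$ is not an integer. The quadratic candidates are $x^2-x+1$, $x^2-x-1$, $x^2+x-1$ and $x^2-3x+1$. Only the last has a root in $(0,\frac12)$. Its other root exceeds $2$, whereas $(x-1)(x^{k-1}-1)^{d-1}>x$ for $x>2$. So it does not divide $W$.
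\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:amplify}]
Let $y\equiv(k^2d)^{-1/(k-1)}=\frac12(k^2\alpha)^{-1/(k-1)}$. We have $f(y)\ge\frac12(1-k^{-2})>y$, so $y<x_\star$. Moreover
\[
f(f(y))\le\exp\big(-(d-1)f(y)^{k-1}\big)\le e^{-\alpha/2}<y,
\]
because $\alpha/2>\ln2+(2\ln k+\ln\alpha)/(k-1)$ for all $\alpha\ge3$. As $f(f(0))>0$, the increasing map $f\circ f$ has a fixed point $x_-\in(0,y)$. By Lemma~\ref{l:three} its fixed points are exactly $x_-<x_\star<f(x_-)$. Hence $f(f(x))<x$ throughout $(x_-,x_\star)$, and the orbit under $f\circ f$ of every point of $(0,x_\star)$ converges to $x_-$. One of $x_0$ and $f(x_0)$ is such a point, so $x_r<y$ for some $r$.
\end{proof}

\section{Hypergraphs of fixed girth}\label{s:fixed}

\subsection{A variational problem}

Put $\beta\equiv5.9$ and $\Phi(p,q)\equiv h(p)+h(q)-\beta pq$. For a graph $G_0$ with $m$ vertices and a parameter $\eta>0$, define on $[0,1]^{2m}$
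\[
\Psi(\mathbf p,\mathbf q)\equiv\sum_u\Phi(p_u,q_u)-\eta\sum_{uv\in E(G_0)}(p_up_v+q_uq_v).
\]

\begin{lem}\label{l:variational}
The function $\Phi$ has exactly two maximizers, $(p_+,p_-)$ and $(p_-,p_+)$, where $p_+>p_-$. For every $\xi>0$ there is $\eta\in(0,\frac1{30}]$ such that, for every cubic graph $G_0$,
\[
\Big|\max\Psi-m\max\Phi+\tfrac32\eta(p_+^2+p_-^2)m-\eta(p_+-p_-)^2\MaxCut(G_0)\Big|\le\xi\eta m.
\]
\end{lem}

\begin{proof}
A maximizer of $\Phi$ is interior and satisfies $p=1/(1+e^{\beta q})$ and $q=1/(1+e^{\beta p})$. By Lemma~\ref{l:three} there are at most three solutions, and exactly one has $p=q$. For that one, $y=\beta p$ solves $y(1+e^y)=5.9$, so $y>1.28$. Hence $\beta p(1-p)=y/(1+e^{-y})>1$, which says that the second derivative of $\Phi$ in the direction $(1,-1)$ is positive. The first claim follows by symmetry.

If every $(p_u,q_u)$ is a maximizer, the choices define a cut of $G_0$. An edge contributes $2p_+p_-$ to the second sum in $\Psi$ if it is cut and $p_+^2+p_-^2$ otherwise. So it is enough to show that moving every pair to its nearest maximizer lowers $\Psi$ by at most $\xi\eta m$. Moving one pair by $\ell^1$-distance $s\le2$ costs at most $3\eta s$ in the second sum. If $s\le\xi/3$, this is at most $\xi\eta$. If $s>\xi/3$, then $\Phi$ gains at least a positive amount depending only on $\xi$, which exceeds $6\eta$ when $\eta$ is small.
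\end{proof}

\subsection{Proof of Theorem~\ref{t:fixed}}

Let $G_0$ be either a cubic graph or a single vertex, and let $\eta\le\frac1{30}$. Let $N\ge m$ be large in terms of $k,d,g$. For every vertex $u$ of $G_0$ take two sets $A_u,B_u$ of size $N$. Join $A_u$ to $B_u$ by $\lfloor\beta2^{k-2}\rfloor$ perfect matchings. For every edge $uv$, join $A_u$ to $A_v$, and $B_u$ to $B_v$, by $\lfloor\eta2^{k-2}\rfloor$ perfect matchings. All matchings are uniform and independent. Delete every edge that lies on a cycle of length less than $g$, parallel edges included, and call the result $G$. Its maximum degree is at most $6\cdot2^{k-2}\le d$.

Consider one of the at most $4m$ bundles, made of $j$ matchings, and subsets $X,Y$ of its two sides. By Hoeffding's inequality for sampling without replacement, the number of its edges between $X$ and $Y$ differs from $j|X||Y|/N$ by more than $2N\sqrt j$ with probability at most $2e^{-8N}$. There are $4^N$ pairs $(X,Y)$. Also, for $i<g$ there are $O_{d,g}(mN^i)$ possible cycles of length $i$, each present with probability at most $(N-g)^{-i}$. So with probability at least $0.99$ no such deviation occurs and at most $mN$ edges are deleted. We work on this event.

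Form $H'$ by adding $k-2$ new vertices to each edge of $G$. Add fewer than $k$ isolated vertices to make the number of vertices, and hence the deficiency $M$, divisible by $k$. Then $M\le2kd^2mN$. Let $H$ be the completion given by Proposition~\ref{p:completion} with $\epsilon=1/(2k^2d^2)$. It has $n=O_{k,d,g}(mN)$ vertices.

Fix $\sigma\in\{0,1\}^{V(G)}$ and let $e_G(\sigma)$ be the number of edges of $G$ with both ends occupied. Put $\lambda\equiv\omega^{d-1}$ and $\gamma\equiv(\lambda/(1+\lambda))^{k-2}$. Summing over the $k-2$ vertices added to an edge $uv$ gives a factor $(1+\lambda)^{k-2}(1-\gamma\sigma_u\sigma_v)$. Since $\omega^d\ge1-k^{-2}$, the number of independent sets of $H$ that restrict to $\sigma$ is
\[
K\,(1-\gamma)^{e_G(\sigma)}e^{O(mN/k)},\qquad K\equiv e^{\kappa M}(1+\lambda)^{(k-2)|E(G)|}.
\]
Here and below, an $O(\cdot)$ without subscripts has an absolute constant. We have $-\ln(1-\gamma)=2^{2-k}(1+O(1/k))$. Combining this with the edge counts above and Stirling's formula, the number of independent sets of $H$ with density $p_u$ on $A_u$ and $q_u$ on $B_u$ for all $u$ is
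\begin{equation}\label{e:profile}
K\exp\big(N\Psi(\mathbf p,\mathbf q)+O(mN/k)\big).
\end{equation}
There are only $(N+1)^{2m}$ density profiles.

\begin{proof}[Proof of part 1]
Take $G_0$ to be a single vertex, so that $\Psi=\Phi$. By Lemma~\ref{l:variational}, $\max\Phi-\max_p\Phi(p,p)$ is a positive absolute constant. For large $k$, \eqref{e:profile} therefore shows that each of the events $\{p>q\}$ and $\{p<q\}$ has at least $e^{\Omega(N)}$ times as many elements as $\{p=q\}$. Let $S$ be the smaller of the two. A step out of $S$ lands in $\{p=q\}$, so $|\partial S|\le n|\{p=q\}|$. Lemma~\ref{l:bottleneck} completes the proof.
\end{proof}

\begin{proof}[Proof of part 2]
There is $\xi_0>0$ such that it is NP-hard to approximate $\MaxCut(G_0)$ within additive error $\xi_0m$ on cubic graphs \cite{BK}. Take $\eta$ from Lemma~\ref{l:variational} with $\xi=\xi_0(p_+-p_-)^2/4$, and take $N$ to be the larger of $m$ and a suitable constant. By \eqref{e:profile},
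\[
N^{-1}\ln(Z(H)/K)=\max\Psi+O(m/k).
\]
Since $\xi$ and $\eta$ are absolute constants, the error is at most $\xi\eta m$ for large $k$. Choose $c$ so that $cn\le\xi\eta mN$. An approximation of $Z(H)$ within a factor $e^{cn}$ then determines $\MaxCut(G_0)$ within $\xi_0m$. The fixed real constants in this computation are needed only to constant precision. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$, and so $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\section{A trap that does not depend on the girth}\label{s:trap}

\begin{proof}[Proof of Theorem~\ref{t:sharp}, part 1]
We may assume $g\ge3$. Put $\eta\equiv1/\lceil\ln k\rceil$ and $\rho\equiv\eta/(k\alpha)$. We first note that
\begin{equation}\label{e:rho}
(1+\eta)\ln(e/\rho)\le(1-2\eta)\alpha-1.
\end{equation}
Indeed, at $\alpha=\ln k+2\ln\ln k+6$ the two sides exceed $\ln k+2\ln\ln k$ by $2+o(1)$ and $3+o(1)$ respectively, as $k\to\infty$. From there on the right side grows faster in $\alpha$. In the rest of the proof $k,d,g$ are fixed and $N\to\infty$ through multiples of $1/\eta$.

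Take vertex classes $V_1,V_2,V_3$ of sizes $(1+\eta)N$, $N$ and $(k-2-\eta)N$. Take $(1-\eta)dN$ hyperedges with $1$, $1$ and $k-2$ slots for the three classes, and $\eta dN$ hyperedges with $2$, $1$ and $k-3$ slots. There are $d|V_i|$ slots for class $i$, and we match them uniformly with $d$ copies of each vertex of $V_i$.

Delete the hyperedges on cycles of length less than $g$, counting a repeated vertex as a cycle of length one. The expected number of such cycles is bounded, so with high probability at most $\sqrt N$ hyperedges are deleted. The deficiency is $k$ times this number. Proposition~\ref{p:completion}, with $\epsilon=1$, yields $H\in\cR(k,d,g)$ with $n=kN+O_{k,d,g}(\sqrt N)$. Let
\[
S\equiv\{\sigma\in\Omega(H):|\sigma\cap V_1|\le\lfloor\rho|V_1|\rfloor\}.
\]
Every subset of $V_2\cup V_3$ is independent in $H$, and so is every subset of $V_1\cup V_3$. Hence
\[
2^{(k-1-\eta)N}\le|S|\le2^{(k-1-\eta)N}e^{2h(\rho)N+o(N)},\qquad Z\ge2^{(k-1)N}.
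\]
By \eqref{e:rho}, $h(\rho)\le\rho\ln(e/\rho)\le\rho\alpha=\eta/k$. It follows that $\pi(S)\le e^{-\eta N/2}$.

We now bound $|\partial S|$. The restriction of a state in $\partial S$ to the three classes has exactly $\lfloor\rho|V_1|\rfloor$ vertices in $V_1$ and contains at most $\sqrt N$ of the original hyperedges. Let $Y$ be the number of sets with these two properties, so that $|\partial S|\le e^{o(N)}Y$.

Fix a set with densities $p_1,p_2,p_3$ in the three classes. Its occupied slots have the law of independent Bernoulli$(p_i)$ marks conditioned on the three totals. The conditioning event has probability at least $(kdN+1)^{-3}$. With independent marks, the number of fully occupied hyperedges of the first kind is binomial with parameters $(1-\eta)dN$ and $p_1p_2p_3^{k-2}$. So the set contains at most $\sqrt N$ hyperedges with probability at most $\exp(-(1-\eta)dNp_1p_2p_3^{k-2}+o(N))$. Writing $p_2=\frac{1-s}2$ and $p_3=\frac{1-t}2$, we get
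\begin{multline*}
\frac{\ln\E Y}{N}\le o(1)+\max_{|s|,|t|\le1}\Big[(1+\eta)h(\rho)+h\big(\tfrac{1-s}2\big)+(k-2-\eta)h\big(\tfrac{1-t}2\big)\\
-(1-\eta)\alpha\rho(1-s)(1-t)^{k-2}\Big].
\end{multline*}
Use $h(\frac{1-s}2)\le\ln2-s^2/2$ and $(1-s)(1-t)^{k-2}\ge1-|s|-(k-2)|t|$. The terms that depend on $s$ and $t$ are then at most
\[
\alpha\rho|s|-\tfrac12s^2+\alpha\rho(k-2)|t|-\tfrac12(k-3)t^2\le k(\alpha\rho)^2=\eta\alpha\rho.
\]
By \eqref{e:rho}, the maximum is therefore at most
\[
(k-1-\eta)\ln2+\rho\big[(1+\eta)\ln(e/\rho)-(1-2\eta)\alpha\big]\le(k-1-\eta)\ln2-\rho.
\]
By Markov's inequality, $|\partial S|\le e^{-\rho N/2}|S|$ with high probability. By Lemma~\ref{l:bottleneck}, up to time $e^{\rho N/2}/5$ the chain has not mixed, and the worst-case relative entropy is at least $\frac25\eta N-\ln2>n/k^2$. The claim follows with $c=\rho/(3k)$.
\end{proof}

\section{Invariant Gibbs measures}\label{s:unique}

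From now on $d\ge2$ and $\alpha\le\ln k-1$. Let $\T$ be the $d$-regular $k$-uniform hypergraph whose incidence graph is a tree. Fix a root $o$ and write $B_R=B_R(o)$. A measure $\mu$ on the independent sets of $\T$ is a \emph{Gibbs measure} if $\mu P_B=\mu$ for every finite $B$. The fixed point $x_\star$ defines an invariant Gibbs measure $\mu_\star$. Its marginal on $B_R$ gives an independent set a weight proportional to $\prod_ux_\star^{\sigma_u}(1-x_\star)^{1-\sigma_u}$, where $u$ ranges over the vertices at distance $R$.

\subsection{Equations for the marginals}

Let $\mu$ be an invariant Gibbs measure, and condition on the configuration outside $B_R$. For $v\in B_{R-2}$ and a hyperedge $a\ni v$, let $p_v$ be the probability that $v$ is occupied. For $u\in a$, let $x_{u,a}\le\frac12$ be the probability that $u$ is occupied when $a$ is removed. The spins in $a$ are independent Bernoulli$(x_{u,a})$ variables conditioned on not all being $1$. Put
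\[
w_a\equiv\prod_{u\in a}x_{u,a},\qquad z_a\equiv\frac{w_a}{1-w_a}.
\]
Then $p_v=(x_{v,a}-w_a)/(1-w_a)$, and so
\begin{equation}\label{e:cavity}
x_{v,a}=\frac{p_v+z_a}{1+z_a},\qquad\prod_{u\in a\setminus v}x_{u,a}=\frac{z_a}{p_v+z_a}.
\end{equation}
The last quantity is the probability that $a\setminus v$ is fully occupied given that $v$ is vacant. The odds $p_v/(1-p_v)$ equal $\prod_{a\ni v}(1-\prod_{u\in a\setminus v}x_{u,a})$, which is at least $(1-2^{1-k})^d\ge(e-o(1))/k$. Hence
\begin{equation}\label{e:box}
2/k\le p_v\le1/2,\qquad(2/k)^k\le z_a\le2^{1-k}.
\end{equation}
Let $\psi(p)\equiv p\ln\frac{1-p}p$. The formula for the odds and the definition of $w_a$ become
\begin{align}
\psi(p_v)&=\sum_{a\ni v}p_v\ln(1+z_a/p_v),\label{e:vertex}\\
\ln z_a&=\sum_{v\in a}\ln p_v+\Big[\sum_{v\in a}\ln(1+z_a/p_v)-(k-1)\ln(1+z_a)\Big].\label{e:edge}
\end{align}

Let $R\to\infty$. By backward martingale convergence, the conditional probability of each cylinder event converges almost surely to its conditional probability given the tail $\sigma$-field. By \eqref{e:cavity}, all $p_v$ and $z_a$ converge, and we use the same letters for their limits. These satisfy \eqref{e:box}--\eqref{e:edge} everywhere on $\T$. Their joint law is invariant, because automorphisms preserve $\mu$ and the tail $\sigma$-field.

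The choice $x_{u,a}\equiv x_\star$ gives a constant solution $(p_\star,z_\star)$ of \eqref{e:box}--\eqref{e:edge}.

\begin{lem}\label{l:small}
We have $x_\star\ge\frac13$ and $dx_\star^{k-1}\le\ln\frac{1-p_\star}{p_\star}\le\frac{3\ln k}k$.
\end{lem}

\begin{proof}
Let $y=-(d-1)\ln(1-x_\star^{k-1})$. Then $x_\star=1/(1+e^y)\le\frac12e^{-y/2}$, so $y\le2dx_\star^{k-1}\le2\alpha e^{-(k-1)y/2}$. As $\alpha\le\ln k$, this forces $y\le2\ln k/(k-1)$. It remains to note that $\ln\frac{1-p_\star}{p_\star}=-d\ln(1-x_\star^{k-1})\le y+2^{2-k}$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:unique}}

Put $s_v\equiv\ln(p_v/p_\star)$ and $t_a\equiv\ln(z_a/z_\star)$. For $v\in a$ define
\[
J_{v,a}\equiv\big[p_v\ln(1+z_a/p_v)-p_\star\ln(1+z_\star/p_\star)\big]s_v.
\]

\emph{The sum around a vertex.} We have $\psi(2/k)=(2-o(1))\frac{\ln k}k$, while $\psi(p_\star)\le\frac32\cdot\frac{\ln k}k$ by Lemma~\ref{l:small}. So the chord of $\psi$ from $2/k$ to $p_\star$ has slope at most $-1/k$. Since $\psi$ is concave, the same holds for the chord between $p_\star$ and any other $p\ge2/k$. Also $|p_v-p_\star|\ge\frac2k|s_v|$. By \eqref{e:vertex},
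\begin{equation}\label{e:Jv}
\sum_{a\ni v}J_{v,a}=(\psi(p_v)-\psi(p_\star))s_v\le-2k^{-2}s_v^2.
\end{equation}

\emph{The sum around a hyperedge.} Let $\delta\equiv k2^{-k}$ and $L_a\equiv\sum_{v\in a}|s_v|$. On the box \eqref{e:box} we have $z/p\le\delta$. There the bracket in \eqref{e:edge} has derivative at most $\delta$ in absolute value with respect to each $\ln p_v$, and at most $k\delta$ with respect to $\ln z_a$. Subtracting the constant solution gives $|t_a-\sum_{v\in a}s_v|\le\delta L_a+k\delta|t_a|$. Hence
\[
|t_a|\le2L_a,\qquad\Big|t_a-\sum_{v\in a}s_v\Big|\le3k\delta L_a.
\]
Since $(z_a-z_\star)t_a\ge0$ and $|z_a-z_\star|\le2^{1-k}|t_a|$, it follows that
\[
(z_a-z_\star)\sum_{v\in a}s_v\ge-6k\delta2^{1-k}L_a^2.
\]
The derivatives of $z-p\ln(1+z/p)$ with respect to $\ln p$ and $\ln z$ are at most $z^2/p\le2^{1-k}\delta$ in absolute value. So the bracket defining $J_{v,a}$ differs from $z_a-z_\star$ by at most $3\delta2^{1-k}L_a$. Therefore
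\begin{equation}\label{e:Ja}
\sum_{v\in a}J_{v,a}\ge-7k\delta2^{1-k}L_a^2\ge-7k^2\delta2^{1-k}\sum_{v\in a}s_v^2.
\end{equation}

Automorphisms act transitively on incident pairs $(v,a)$, so neither $\E J_{v,a}$ nor $\E s_v^2$ depends on the pair. Taking expectations in \eqref{e:Jv} and \eqref{e:Ja} gives
\[
2k^{-2}\,\E s_o^2\le-d\,\E J_{v,a}\le7\alpha k^32^{-k}\,\E s_o^2.
\]
For large $k$ this implies that all $s_v$, and hence all $t_a$, vanish almost surely. By \eqref{e:cavity}, every $x_{v,a}$ tends to $x_\star$ as $R\to\infty$. The conditional law on a fixed ball is a continuous function of finitely many of these numbers. Hence $\mu=\mu_\star$.\qed

\section{From the tree to the dynamics}\label{s:dynamics}

\subsection{Boundary irrelevance}

Sample $\sigma$ from $\mu_\star$, and observe each spin other than $\sigma_o$ independently with probability $\theta$. Let $Y_R$ be the conditional probability that $\sigma_o=1$ given the observations in $B_R$. Let $\tilde Y_R$ be this probability when all the spins at distance $R$ are also revealed.

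\begin{lem}\label{l:boundary}
For every $\theta\in[0,1)$ we have $\E(\tilde Y_R-Y_R)^2\to0$ as $R\to\infty$.
\end{lem}

\begin{proof}
Write $x=x_\star$. First consider the tree whose root lies in $d-1$ hyperedges and is occupied with probability $x$, and let the root also be observed with probability $\theta$. Let $X_R,\tilde X_R$ be the two conditional probabilities for this tree. Put
\[
m_R\equiv\E X_R(1-X_R),\qquad\tilde m_R\equiv\E\tilde X_R(1-\tilde X_R),\qquad\Delta_R\equiv m_R-\tilde m_R\ge0.
\]

Let $\E_0$ denote expectation given that the root is vacant. Under this conditioning, the subtrees at the children of the root are independent copies of the same system. For $R\ge1$, if the root is not observed, its conditional odds are
\[
\Lambda=\prod_a\Big(1-\prod_uX_{R-1}^u\Big).
\]
Here $a$ ranges over the hyperedges at the root and $u$ over the children in $a$. The observations below the root have density $(1-x)(1+\Lambda)$ with respect to their law under $\E_0$. Hence
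\[
m_R=(1-\theta)(1-x)\,\E_0\frac{\Lambda}{1+\Lambda},
\]
and the same holds with tildes. Since $\tilde\Lambda\le1$ and $\E_0\tilde\Lambda=x/(1-x)$, we get $\tilde m_R\ge(1-\theta)x/2$ for $R\ge1$.

Under $\E_0$, the variable $\Lambda$ is the conditional expectation of $\tilde\Lambda$ given the smaller set of observations. The second derivative of $y/(1+y)$ is at most $2$ in absolute value on $[0,1]$, so $\Delta_R\le(1-\theta)\E_0(\tilde\Lambda-\Lambda)^2$. By independence,
\[
\E_0\Lambda^2=\big(1-2x^{k-1}+(x-m_{R-1})^{k-1}\big)^{d-1},
\]
and again the same holds with tildes. Both bases lie in $[0,1]$, so
\begin{equation}\label{e:odds}
\E_0(\tilde\Lambda-\Lambda)^2=\E_0\tilde\Lambda^2-\E_0\Lambda^2\le d(k-1)(x-\tilde m_{R-1})^{k-2}\Delta_{R-1}.
\end{equation}
With $y=(1-\theta)/2$, we obtain for $R\ge2$
\[
\Delta_R\le2dx^{k-2}\cdot(k-1)y(1-y)^{k-2}\,\Delta_{R-1}\le2dx^{k-2}\Delta_{R-1}\le\frac{18\ln k}k\Delta_{R-1},
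\]
where the last step uses Lemma~\ref{l:small}. Thus $\Delta_R\to0$. The bound \eqref{e:odds} also holds at a root with $d$ hyperedges, and it gives $\E(\tilde Y_R-Y_R)^2\le2dk\Delta_{R-1}$.
\end{proof}

The quantity $\E h(Y_R)$ decreases with $R$. By the lemma, the uniform continuity of $h$ and bounded convergence, we may define
\begin{equation}\label{e:phi}
\varphi\equiv\lim_{R\to\infty}\int_0^1\E h(Y_R)\,d\theta=\lim_{R\to\infty}\int_0^1\E h(\tilde Y_R)\,d\theta.
\end{equation}

\subsection{Nearly stationary measures}

For a probability measure $\nu$ on $\Omega(H)$, let
\[
I(\nu)\equiv\frac1n\sum_v\KL{\nu}{\nu P_v}.
\]

\begin{ppn}\label{p:entropy}
Let $H_j\in\cR(k,d,g_j)$ have $n_j$ vertices, where $g_j\to\infty$. Let $\nu_j$ be probability measures on $\Omega(H_j)$ with $I(\nu_j)\to0$. Then $\Ent(\nu_j)/n_j\to\varphi$.
\end{ppn}

\begin{proof}
The distance $\dtv{\nu-\nu P_u}$ is half the sum of $|\nu(\sigma)-\nu(\sigma')|$ over the pairs of states that differ only at $u$. The states that agree outside a set $B$ are connected by single-site changes inside $B$, through the state that vanishes on $B$. Hence
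\[
\dtv{\nu-\nu P_B}\le2^{|B|}\sum_{u\in B}\dtv{\nu-\nu P_u}.
\]
By Pinsker's inequality, for every fixed $R$,
\begin{equation}\label{e:blocks}
\frac1{n_j}\sum_v\dtv{\nu_j-\nu_jP_{B_R(v)}}\to0.
\end{equation}

Map $\T$ to $H_j$ by sending $o$ to a uniform vertex and extending outwards by independent uniform local bijections. On any finite subtree this is a uniform locally injective homomorphism, because $H_j$ is regular and uniform. So the law of the map is invariant under automorphisms of $\T$. Let $\mu_j$ be the law of the pullback of an independent sample from $\nu_j$. Every subsequential weak limit of $\mu_j$ is invariant. It is also a Gibbs measure, by \eqref{e:blocks} and $g_j\to\infty$. Theorem~\ref{t:unique} now gives $\mu_j\to\mu_\star$.

Order the vertices by independent uniform labels in $[0,1]$ and apply the chain rule. This gives
\[
\frac{\Ent(\nu_j)}{n_j}=\int_0^1\frac1{n_j}\sum_v\E_U\Ent_{\nu_j}(\sigma_v\mid\sigma_U)\,d\theta,
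\]
where $U$ contains each vertex other than $v$ independently with probability $\theta$. We bound the integrand from both sides for fixed $R$.

For the upper bound, replace $U$ by $U\cap B_R(v)$. Conditional entropy is concave in the joint law, so the average is at most the corresponding conditional entropy under $\mu_j$. This tends to $\E h(Y_R)$.

For the lower bound, condition in addition on all spins at distance at least $R$ from $v$. The conditional entropy of one bit is uniformly continuous in the joint law with respect to total variation, with a modulus that does not depend on the conditioning variable \cite{AF}. By \eqref{e:blocks} we may therefore replace $\nu_j$ by $\nu_jP_{B_{R-1}(v)}$, at an average cost of $o(1)$. The conditional entropy is then the expectation of a fixed function of $U\cap B_R(v)$ and the spins at distance $R$. Its average tends to $\E h(\tilde Y_R)$, since $\mu_j\to\mu_\star$.

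Letting $j\to\infty$ and then $R\to\infty$, the claim follows from \eqref{e:phi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}, part 2]
Fix $\epsilon>0$. By Proposition~\ref{p:entropy} there are $g$ and $\delta>0$ such that, on every hypergraph in $\cR(k,d,g)$,
\[
I(\nu)\le\delta\quad\Longrightarrow\quad|\Ent(\nu)-\varphi n|\le\epsilon n/2.
\]
Since $I(\pi)=0$ and $\Ent(\pi)=\ln Z$, this proves the estimate for $Z$.

The chain rule gives $\KL{\nu}{\pi}=\KL{\nu}{\nu P_v}+\KL{\nu P_v}{\pi}$. Averaging over $v$ and using convexity,
\[
\KL{\nu P}{\pi}\le\KL{\nu}{\pi}-I(\nu).
\]
Let $\nu_t=P^t(\sigma,\cdot)$. As $\KL{\nu_0}{\pi}=\ln Z\le n\ln2$, there is some $t\le n/\delta$ with $I(\nu_t)\le\delta$. For this $t$,
\[
\KL{\nu_t}{\pi}=\ln Z-\Ent(\nu_t)\le\epsilon n.
\]
Relative entropy does not increase with time, so $\tent(\epsilon)\le n/\delta$.
\end{proof}

\end{document}
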